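\documentclass{article}
\usepackage{times}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathbf{KL}}
\newcommand{\TV}{\mathbf{TV}}
\newcommand{\Hel}{\mathbf{H}}
\newcommand{\thk}{\mathrm{th}_S}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{When One Score Function Is as Good as Maximum Likelihood:\\ The View from Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

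\begin{document}
\maketitle

\begin{abstract}
Score matching avoids partition functions, but on multimodal data it can be arbitrarily less efficient than maximum likelihood. The usual remedy is annealing, which fits a separate score function for every noise level. We determine when a single score function is enough. Perturb the data by Gaussian noise whose variance is random and hidden from the learner, and apply ordinary score matching. Suppose the variance is exponentially distributed and the data lie on a set of zero Newtonian capacity, such as a compact manifold of codimension at least two. We show that, as the range of the noise widens, score matching \emph{becomes} maximum likelihood: the excess loss converges to the KL divergence between the clean distributions, the two estimators agree on finite classes at every sample size, and the Cram\'er--Rao bound is attained. No isoperimetry or smoothness is assumed. Moreover, minimizing the loss over a finite class $\cF$ of vector fields that contains the true score, and then running time-homogeneous Langevin dynamics, learns the distribution at any fixed resolution with squared Hellinger error $O(\log|\cF|/n)$. The capacity condition is also necessary. On every compact set of positive capacity, and for every law of the variance with finite mean, the loss of efficiency is unbounded.
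\end{abstract}

\section{Introduction}

Score matching \cite{hyvarinen} fits the gradient of a log-density, so it never has to compute a normalizing constant. Koehler, Heckett and Risteski \cite{khr} studied what this costs statistically. They showed that the cost is controlled by the isoperimetry of the distribution and the smoothness of the model, and that a sparse cut or a rapidly oscillating statistic can make it arbitrarily large. They left open the problem of characterizing what is gained by annealing.

Annealing, as introduced by Song and Ermon \cite{songermon}, changes two things. It perturbs the data at many scales. It also replaces one score function by a family indexed by the noise level, which the sampler traverses on a schedule. The motivation was that real data are multimodal and close to low-dimensional manifolds, and both features were expected to defeat a single score function. With both changes and a continuum of levels, score matching is now known to be asymptotically efficient \cite{chewi}. That argument integrates an identity across noise levels, and so it uses the score at every one of them.

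We ask whether the second change is needed. We keep the multiscale perturbation but hide its variance. What remains is the estimator studied in \cite{khr}, applied to a single smoothed density. The answer turns out to depend on neither isoperimetry nor smoothness. It is decided by whether the support of the data is \emph{polar}, meaning that it has zero Newtonian capacity, or equivalently that Brownian motion misses it. On a polar set one score function loses nothing. On any other set it loses an unbounded factor. Low-dimensional structure, which was one of the reasons to anneal, is therefore exactly what makes a single score sufficient. Codimension two is enough, and any data set can be given codimension two by appending two zeros.

Informally, our results are as follows.
\begin{enumerate}[leftmargin=*]
\item \emph{The log-Sobolev inequality becomes an identity.} For Laplace noise and data on a polar set, the rescaled relative Fisher information of the noisy distributions converges to the KL divergence of the clean ones (Theorem~\ref{thm:lsi}). As a result, score matching over a finite class returns the maximum likelihood estimator itself (Theorem~\ref{thm:mle}).
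\item For a \emph{finite number of samples}, and a finite class $\cF$ of vector fields which need not be gradients, loss minimization followed by time-homogeneous Langevin dynamics has squared Hellinger error $O(\log|\cF|/n)$ plus the approximation error (Theorem~\ref{thm:finite}). The constant is absolute, and the sampler is not told the support.
\item In the \emph{asymptotic limit}, the covariance of score matching approaches the Cram\'er--Rao bound in every exponential family with bounded statistics on a polar set. There is an explicit rate in terms of a covering number at one scale (Theorem~\ref{thm:efficiency}).
\item \emph{Conversely}, on every compact set of positive capacity, no way of mixing the noise levels keeps the loss of efficiency bounded (Theorem~\ref{thm:converse}).
\end{enumerate}
These results are statistical. We average the training loss over the added noise, and we run the sampler in continuous time.

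\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge3$, the set $S$ is a compact subset of the closed unit ball of $\R^d$, and all data distributions are supported in that ball. We write $\gamma_t$ for the density of $N(0,tI)$, and $\mu_t=\mu*\gamma_t$ for a finite signed measure $\mu$. The letter $Z$ denotes an independent standard Gaussian vector. The constants $c,C$ are absolute unless we say otherwise.

\begin{defn}[Noise with a hidden level]
A \emph{schedule} is a probability measure $w$ on $(0,\infty)$ with finite mean. Given a cutoff $\eps\in(0,1]$, the noise is $\xi=\sqrt{\eps+t}\,Z$ with $t\sim w$. We write $\kappa$ for its density and $\bar\mu=\mu*\kappa$. \emph{Laplace noise at scale $T\ge1$} is the case where $w$ is exponential with mean $T$.
\end{defn}

The density $\kappa$ is radial and decreasing, and $\kappa(\rho)$ denotes its value at radius $\rho$. Its Fourier transform is positive, so $\bar\mu$ determines $\mu$. Also $|\nabla\log\kappa(z)|\le|z|/\eps$.

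\begin{defn}[Score matching]
By a \emph{vector field} we mean a locally Lipschitz map $s:\R^d\to\R^d$ of at most linear growth. Its loss at a data point $x$ is
\[ \ell_s(x)=\tfrac12\,\E\,|s(x+\xi)-\nabla\log\kappa(\xi)|^2 . \]
Given samples $X_1,\dots,X_n$, the score matching estimator minimizes $\sum_i\ell_s(X_i)$ over a class of vector fields. A distribution $q$ is represented by $s_q=\nabla\log\bar q$, and we write $\ell_q$ for $\ell_{s_q}$.
\end{defn}

Each $\ell_s$ is bounded on the unit ball. Integration by parts turns it into Hyv\"arinen's loss for the noisy point $x+\xi$, up to a constant. By the denoising identity of Vincent \cite{vincent}, the excess loss is
\begin{equation}\label{eq:J}
J(p,s):=\E_p[\ell_s-\ell_p]=\frac12\int\bar p\,|s-s_p|^2 .
\end{equation}
In particular $J(p,q):=J(p,s_q)=\frac12\I(\bar p\mid\bar q)$ is half the relative Fisher information.

\paragraph{Posterior means.} Fix $p$ and let $X\sim p$. We use two noisy versions of $X$: the training point $Y=X+\xi$, and the nearly clean point $X_\eps=X+\sqrt\eps Z$. For bounded measurable $g,h$, define
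\[ a_h(y)=\E[h(X)\mid Y=y]=\frac{\overline{hp}(y)}{\bar p(y)},\qquad \cE(g,h)=\int\bar p\,\langle\nabla a_g,\nabla a_h\rangle,\qquad \cE(h)=\cE(h,h). \]
If $\cE(h)=0$, then $a_h$ is constant, and hence $h$ is constant $p$-almost everywhere.

\paragraph{Capacity.} The Newtonian kernel is $G(z)=\int_0^\infty\gamma_t(z)\,dt=\frac{\Gamma(d/2-1)}{2\pi^{d/2}}|z|^{2-d}$. At radius $\rho$ it satisfies $G(\rho)\le(C\sqrt d/\rho)^{d-2}$.

\begin{defn}
The set $S$ is \emph{polar}, or has \emph{zero capacity}, if every probability measure $\mu$ on $S$ has infinite energy $\iint G(x-x')\,\mu(dx)\mu(dx')$.
\end{defn}

A compact set of finite $(d-2)$-dimensional Hausdorff measure is polar, and one of Hausdorff dimension greater than $d-2$ is not \cite[Chapter 8]{mattila}. For quantitative statements, let $N(r)$ be the least number of balls of radius $r$ that cover $S$. Define the \emph{thickness} of $S$ by
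\[ \thk(\eps)=r\,N(r)^{1/(d-2)},\qquad r=\sqrt{d\eps}. \]
If $N(r)\le(K/r)^k$ with $K\ge1$ and $k<d-2$, then $\thk(\eps)\le K r^{1-k/(d-2)}$, which tends to zero with $\eps$.

\paragraph{Divergences.} We write $\Hel^2(p,q)=1-\int\sqrt{dp\,dq}$, which is at most $\min\{\TV(p,q),\KL(p,q)\}$. For Laplace noise,
\begin{equation}\label{eq:tv}
\TV\big(\kappa(\cdot-x),\kappa(\cdot-x')\big)\le\E_{t\sim w}\frac{|x-x'|}{\sqrt{2\pi t}}=\frac{|x-x'|}{\sqrt{2T}} .
\end{equation}
A Markov kernel whose rows are pairwise within $\alpha$ in total variation contracts every $f$-divergence by the factor $\alpha$ \cite{dlm}. We apply this to the KL and $\chi^2$ divergences with $\alpha_T=\sqrt{2/T}$, and obtain
\begin{equation}\label{eq:contract}
\KL(\bar q,\bar p)\le\alpha_T\KL(q,p),\qquad \Var\,a_h(Y)\le\alpha_T\Var\,h(X).
\end{equation}

\section{Learning Distributions from One Score: Nonasymptotic Theory}\label{sec:nonasymptotic}

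In this section the noise is Laplace. In \cite{khr}, a log-Sobolev inequality turns a small excess loss into a small KL divergence, and a Rademacher bound controls generalization. Here one exact identity does both jobs.

\subsection{An identity for the excess loss}

Integrating the heat equation against the exponential weight in $\bar\mu=\frac1T\int_0^\infty e^{-t/T}\mu_{\eps+t}\,dt$ gives
\begin{equation}\label{eq:resolvent}
\tfrac T2\Delta\bar\mu=\bar\mu-\mu_\eps .
\end{equation}
The noise level does not appear in this equation, which is the reason for choosing the exponential law. For convex $\phi$, let $B_\phi(u,v)=\phi(u)-\phi(v)-\phi'(v)(u-v)\ge0$.

\begin{prop}\label{prop:identity}
Let $h$ take values in a compact interval on which $\phi$ is smooth and convex, and let $a=a_h$. Then
\[ \frac T2\int\bar p\,\phi''(a)|\nabla a|^2=\E\,\phi(h(X))-\E\,\phi(a(Y))-\E\,B_\phi\big(h(X),a(X_\eps)\big). \]
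In particular,
\begin{equation}\label{eq:var}
T\cE(h)=\Var\,h(X)-\Var\,a(Y)-\E\big(h(X)-a(X_\eps)\big)^2 .
\end{equation}
If $q=hp$ is a probability measure and $\delta\le h\le1/\delta$ for some $\delta>0$, then
\begin{equation}\label{eq:kl}
0\le\KL(q,p)-\KL(\bar q,\bar p)-TJ(q,p)\le\frac1{2\delta}\,\E\big(h(X)-a(X_\eps)\big)^2 .
\end{equation}
\end{prop}
\begin{proof}
The chain rule for the function $(u,v)\mapsto u\phi(v/u)$, evaluated at $(\bar p,\overline{hp})$, gives
\[ \Delta\big(\bar p\,\phi(a)\big)=\phi'(a)\,\Delta\overline{hp}+\big(\phi(a)-a\phi'(a)\big)\Delta\bar p+\bar p\,\phi''(a)|\nabla a|^2 . \]
Substituting \eqref{eq:resolvent} and $\overline{hp}=a\bar p$,
\[ \tfrac T2\Delta\big(\bar p\,\phi(a)\big)=\bar p\,\phi(a)-\Big[\phi'(a)(hp)_\eps+\big(\phi(a)-a\phi'(a)\big)p_\eps\Big]+\tfrac T2\,\bar p\,\phi''(a)|\nabla a|^2 . \]
Integrate against smooth cutoffs $\chi(y/R)$ that increase to $1$ as $R\to\infty$. The left side tends to zero, because $\bar p\,\phi(a)$ is integrable and the Laplacian of the cutoff is $O(R^{-2})$. The last term converges monotonically. The bracket is integrable, with integral $\E\,\phi(h(X))-\E B_\phi(h(X),a(X_\eps))$. This proves the identity. The choice $\phi(u)=u^2$ gives \eqref{eq:var}, since $\E\,a(Y)=\E\,h(X)$. The choice $\phi(u)=u\log u$ gives \eqref{eq:kl}, since $a=\bar q/\bar p$ and $\phi''\le1/\delta$.
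\end{proof}

By \eqref{eq:contract}, the middle term of \eqref{eq:var} is negligible for large $T$. The last term is the information that score matching misses. It is the error of the posterior mean when it is shown a nearly clean point without being told that the point is clean. This error is small if nearby mass dominates the potential
\[ U_p:=T\bar p=\int_0^\infty e^{-t/T}p_{\eps+t}\,dt \]
at typical data points. The next two lemmas show that this happens on polar sets.

\begin{lemma}\label{lem:blowup}
\emph{(i)} If $S$ is polar and $\lambda<\infty$, then $\Pr[U_p(X_\eps)\le\lambda]\to0$ as $\eps\to0$, uniformly over $p$ on $S$ and $T\ge1$.
\emph{(ii)} For every $S$ and every $p$ on $S$, we have $\E[1/U_p(X_\eps)]\le(C\,\thk(\eps)/\sqrt d)^{d-2}$.
\end{lemma}
\begin{proof}
(i) Let $G_1=\int_0^\infty e^{-t}\gamma_t\,dt$, so that $U_p\ge G_1*p_\eps$. The kernel $G_1$ is lower semicontinuous, and on $\{|z|\le2\}$ it is at least a positive multiple of $G$. Suppose the probability stays above some $\beta>0$ along a sequence $(p,T,\eps)$ with $\eps\to0$. The restriction of $p_\eps$ to $\{U_p\le\lambda\}$ then has mass at least $\beta$ and $G_1$-energy at most $\lambda$. These restrictions are tight. A subsequential weak limit is supported on $S$, has mass at least $\beta$, and has finite energy by lower semicontinuity. This contradicts polarity.

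(ii) Partition $S$ into $N(r)$ cells of diameter at most $2r$, and let $m(X)$ be the mass of the cell containing $X$. Then $\E[1/m(X)]\le N(r)$. For $x'$ in that cell, $|X_\eps-x'|^2\le\frac32\eps|Z|^2+12d\eps$. Keeping only this cell and the variances in $[2\eps,3\eps]$,
\[ U_p(X_\eps)\ge e^{-2}\,\eps\,m(X)\,(6\pi\eps)^{-d/2}\exp\big(-\tfrac38|Z|^2-3d\big). \]
Since $\E e^{3|Z|^2/8}=2^d$, we get $\E[1/U_p(X_\eps)]\le C^dN(r)\,\eps^{(d-2)/2}$. The claim follows from $d\le3(d-2)$.
\end{proof}

\begin{lemma}\label{lem:recover}
Let $p$ be supported on $S$.
\emph{(i)} If $S$ is polar and $h$ is bounded and measurable, then $\E(h(X)-a_h(X_\eps))^2\to0$ as $\eps\to0$, uniformly over $T\ge1$.
\emph{(ii)} For every $S$, if $h$ is $L$-Lipschitz on $S$, then $\E(h(X)-a_h(X_\eps))^2\le CL^2\,\thk(\eps)$.
\end{lemma}
\begin{proof}
Given $X$ and $X_\eps=y$, draw $X'$ from $\kappa(y-x')p(dx')/\bar p(y)$. Then $a_h(X_\eps)=\E[h(X')\mid X,X_\eps]$. So for $L$-Lipschitz $h$, the error is at most $L^2\,\E|X-X'|^2$. Since $T\kappa\le G$,
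\begin{equation}\label{eq:far}
\Pr\big[|X'-X_\eps|>\rho\big]\le\E\min\{1,\,G(\rho)/U_p(X_\eps)\}.
\end{equation}
Since $|X-X'|\le2$ and $\E|X-X_\eps|^2=r^2$,
\begin{equation}\label{eq:dist}
\E|X-X'|^2\le4r+4\int_0^2\rho\,\Pr\big[|X'-X_\eps|>\rho\big]\,d\rho .
\end{equation}
By Lemma~\ref{lem:blowup}(ii), the right side of \eqref{eq:far} is at most $\min\{1,(C\thk(\eps)/\rho)^{d-2}\}\le C\thk(\eps)/\rho$. Together with $r\le\thk(\eps)$, this proves (ii).

If $S$ is polar, Lemma~\ref{lem:blowup}(i) shows that \eqref{eq:far} tends to zero for each $\rho>0$, uniformly in $T$. Hence so does \eqref{eq:dist}, which proves (i) for Lipschitz $h$. By \eqref{eq:var}, the linear map $h\mapsto h(X)-a_h(X_\eps)$ has norm at most one in $L^2$, for all $\eps$ and $T$. Lipschitz functions are dense in $L^2(p)$, so (i) holds for all bounded $h$.
\end{proof}

The first inequality in \eqref{eq:kl} runs in the direction opposite to a log-Sobolev inequality. It gives an exponential moment bound for the loss of every vector field, however large or rough.

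\begin{lemma}\label{lem:exp}
Let $s$ be a vector field, let $\lambda\in(0,1]$, and let $\pi\propto e^{\lambda T(\ell_p-\ell_s)}p$. Then
\[ \log\E_p\,e^{\lambda T(\ell_p-\ell_s)}\le-\lambda TJ(\pi,s)-(1-\lambda)\KL(\pi,p)\le0 . \]
\end{lemma}
\begin{proof}
The left side equals
\[ \lambda T\,\E_\pi[\ell_p-\ell_s]-\KL(\pi,p)=\lambda TJ(\pi,p)-\lambda TJ(\pi,s)-\KL(\pi,p). \]
The density $d\pi/dp$ is bounded above and away from zero, so $TJ(\pi,p)\le\KL(\pi,p)$ by \eqref{eq:kl}.
\end{proof}

\subsection{Score matching returns the maximum likelihood estimator}

\begin{theorem}[Two-sided log-Sobolev inequality]\label{thm:lsi}
For all $p,q,\eps,T$, we have $\frac T2\I(\bar p\mid\bar q)\le\KL(p,q)$. If $p$ and $q$ are supported on a polar set, $\eps\to0$, and $T\to T_*\in(2,\infty]$, then
\[ \liminf\,\tfrac T2\,\I(\bar p\mid\bar q)\ge\big(1-\sqrt{2/T_*}\big)\KL(p,q). \]
In particular, $\frac T2\I(\bar p\mid\bar q)\to\KL(p,q)$ as $\eps\to0$ and $T\to\infty$.
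\end{theorem}
\begin{proof}
The variational formula for KL and Lemma~\ref{lem:exp} with $\lambda=1$ give
\[ TJ(p,q)=\E_p[T(\ell_q-\ell_p)]\le\KL(p,q)+\log\E_q\,e^{T(\ell_q-\ell_p)}\le\KL(p,q). \]
For the lower bound, fix $\delta\in(0,1)$ and set $q'=(1-\delta)q+\delta p$ and $p'=(1-\delta)p+\delta q'$. Expanding the expectations in \eqref{eq:J},
\begin{align*}
0\le J(q',q)&=\delta\big(J(p,q)-J(p,q')\big)-(1-\delta)J(q,q'),\\
J(p',q')&=(1-\delta)\big(J(p,q')-J(p,p')\big)-\delta J(q',p').
\end{align*}
Hence $J(p,q)\ge J(p,q')\ge J(p',q')$. The density $dp'/dq'$ lies in $[\delta,1/\delta]$. By \eqref{eq:kl}, \eqref{eq:contract} and Lemma~\ref{lem:recover}(i),
\[ \liminf\,TJ(p',q')\ge\big(1-\sqrt{2/T_*}\big)\KL(p',q'). \]
Now let $\delta\to0$ and use the lower semicontinuity of KL.
\end{proof}

\begin{remark}
At $T=8$, the theorem says that $\KL(p,q)\le8\liminf_{\eps\to0}\I(\bar p\mid\bar q)$. This is a restricted log-Sobolev inequality in the sense of \cite{khr}, strengthened by having the \emph{clean} distributions on the left. Its constant does not depend on the dimension or on the modes of $q$.
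\end{remark}

The loss also converges at individual data points.

\begin{theorem}[Score matching is maximum likelihood]\label{thm:mle}
Let $m$ be a distribution on a polar set $S$, and suppose $\KL(q,m)<\infty$. As $\eps\to0$ and $T\to\infty$,
\[ e^{T(\ell_m-\ell_q)}\longrightarrow\frac{dq}{dm}\qquad\text{in }L^1(m). \]
Consequently, let $\cP$ be a finite class of distributions on $S$, and fix $n$. Draw $n$ independent samples from any $p\ll\sum_{q\in\cP}q$, which need not belong to $\cP$. With probability tending to one, every minimizer of the score matching loss over $\cP$ maximizes the likelihood over $\cP$.
\end{theorem}
\begin{proof}
Let $u=e^{T(\ell_m-\ell_q)}$ and $v=dq/dm$. Lemma~\ref{lem:exp} gives $\E_mu\le1$. Using $\log x\ge2(1-x^{-1/2})$,
\[ \E_m(\sqrt u-\sqrt v)^2\le2-2\,\E_m\sqrt{uv}\le\E_q\log\frac vu=\KL(q,m)-TJ(q,m). \]
The right side tends to zero by Theorem~\ref{thm:lsi}, and convergence in $L^1$ follows by Cauchy--Schwarz.

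For the second claim, let $m$ be the average of $\cP$. Score matching maximizes $\prod_ie^{T(\ell_m-\ell_q)(X_i)}$ over $q$. For each of the finitely many $q$, this converges in probability to the likelihood $\prod_i\frac{dq}{dm}(X_i)$.
\end{proof}

\subsection{Arbitrary vector fields and Langevin dynamics}

In practice one parametrizes $s$ directly, and the fitted field need not be the score of any distribution. We turn it into a distribution with the following sampler.

\begin{defn}[Stopped Langevin dynamics]\label{def:sampler}
Fix a sample size $n\ge2$ and a resolution $\sigma\in(0,1]$. Set $T=n^2$ and $\Lambda=4d\log(nd/\sigma)$. Given a vector field $s$, run
\[ dY_t=s(Y_t)\,dt+dB_t,\qquad Y_0\sim\kappa, \]
until the time $\tau$ at which $\int_0^\tau(|s(Y_t)|^2+1/T)\,dt=50\Lambda$. Let $Q_s$ be the law of $Y_\tau$.
\end{defn}

This is Langevin dynamics at the constant temperature $1/2$, stopped when a fixed budget is spent. It uses neither a noise level nor a description of $S$.

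\begin{theorem}\label{thm:finite}
Fix $n$, $\sigma$ and $T$ as in Definition~\ref{def:sampler}. Suppose that either $S$ is polar and $\eps\le\eps_0(S,n,\sigma)$, or $S$ is arbitrary and $\thk(\eps)\le(\sigma/nd)^C$. Let $p$ be any distribution on $S$ and let $\cF$ be any finite class of vector fields. Let $\hat s\in\cF$ be the score matching estimator from $n$ independent samples of $p$. Then
\[ \E\,\Hel^2\big(p*\gamma_{\sigma^2},\,Q_{\hat s}*\gamma_{\sigma^2}\big)\le C\left(\min_{s\in\cF}TJ(p,s)+\frac{\log(2|\cF|)}{n}\right). \]
\end{theorem}

The proof uses the following guarantee for the sampler, proved in Appendix~\ref{app:sampler}.

\begin{lemma}\label{lem:sampler}
Under the hypotheses of Theorem~\ref{thm:finite}, every distribution $\pi$ on $S$ and every vector field $s$ satisfy
\[ \Hel^2(\pi*\gamma_{\sigma^2},\,Q_s*\gamma_{\sigma^2})\le C\big(TJ(\pi,s)+1/n\big). \]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
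Let $D(s)=-\log\E_pe^{T(\ell_p-\ell_s)/2}$. Lemma~\ref{lem:exp} with $\lambda=1/2$ provides a distribution $\pi$ on $S$ with $TJ(\pi,s)+\KL(\pi,p)\le2D(s)$. By Lemma~\ref{lem:sampler} and the triangle inequality,
\[ \Hel^2(p*\gamma_{\sigma^2},Q_s*\gamma_{\sigma^2})\le C\big(D(s)+1/n\big)\qquad\text{for every }s. \]
For each $s$, the variable $\exp\big(nD(s)+\frac T2\sum_i(\ell_p-\ell_s)(X_i)\big)$ has mean one. Summing over $\cF$ and applying Jensen's inequality,
\[ n\,\E D(\hat s)\le\log|\cF|+\frac T2\,\E\sum_i(\ell_{\hat s}-\ell_p)(X_i)\le\log|\cF|+\frac n2\min_{s\in\cF}TJ(p,s). \qedhere \]
\end{proof}

\begin{remark}
The rate $\log|\cF|/n$ is the classical rate of maximum likelihood over a finite class, and the last step above is the classical argument \cite{zhang}. The dimension, the resolution and the geometry of $S$ affect only the cutoff and the sampler's budget. No Lipschitz constant or norm of the fields in $\cF$ enters the bound.
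\end{remark}

\section{Statistical cost of hiding the noise level: asymptotic results}\label{sec:asymptotic}

\paragraph{Setup.} Let $p$ be a distribution on $S$, and let $F:S\to\R^m$ be bounded and measurable with nonsingular covariance $\Sigma_F$. Consider the exponential family $p_\theta\propto e^{\langle\theta,F\rangle}p$, where $\theta$ ranges over a compact neighborhood of the true value $0$. The maximum likelihood estimator computed from clean data has limiting covariance $\Gamma_{MLE}=\Sigma_F^{-1}$. The score matching estimator $\hat\theta$ minimizes $\sum_i\ell_{p_\theta}(X_i)$.

\subsection{Asymptotic normality}

\begin{prop}\label{prop:normal}
For every schedule and cutoff, $\sqrt n\,\hat\theta\to N(0,\Gamma_{SM})$ in distribution, where $\Gamma_{SM}=A^{-1}\Cov(\psi)A^{-1}$. Here $A_{ij}=\cE(F_i,F_j)$, and $\psi:S\to\R^m$ is a bounded function with
\begin{equation}\label{eq:psi}
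\E_p[g\,\psi_i]=-\cE(g,F_i)\qquad\text{for all bounded }g.
\end{equation}
Moreover, $\Gamma_{SM}\succeq\Gamma_{MLE}$.
\end{prop}
\begin{proof}
The score $s_{p_\theta}(y)$ is a posterior mean of $\nabla\log\kappa(y-X)$. Since $F$ is bounded, it and each of its $\theta$-derivatives is $O(1+|y|)$. Thus $\ell_{p_\theta}(x)$ is smooth in $\theta$, and each derivative is bounded uniformly in $(\theta,x)$.

The excess loss $J(p,p_\theta)$ vanishes only at $\theta=0$. At that point $\partial_{\theta_i}s_{p_\theta}=\nabla a_{F_i}$, so its Hessian is $A$, which is positive definite. The standard theorems on M-estimators \cite[Theorems 5.7 and 5.23]{vdv} give the limit law, with $\psi=\nabla_\theta\ell_{p_\theta}|_{\theta=0}$. Finally,
\[ \E_p[g\,\psi_i]=\int\big\langle\overline{gp}\,\nabla\log\bar p-\nabla\overline{gp},\,\nabla a_{F_i}\big\rangle=-\cE(g,F_i). \]
Hence $\E\psi=0$ and $\Cov(\psi,F)=-A$. Cauchy--Schwarz gives $\Cov(\psi)\succeq A\Sigma_F^{-1}A$.
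\end{proof}

\subsection{Statistical efficiency on polar sets}

\begin{theorem}[Efficiency at zero capacity]\label{thm:efficiency}
For Laplace noise with $T\ge8$,
\[ \Gamma_{MLE}\preceq\Gamma_{SM}\preceq\frac{1}{1-\sqrt{2/T}-\beta}\;\Gamma_{MLE} \]
whenever the denominator is positive. Here $\beta\ge0$ has the following properties.
\begin{enumerate}[label=\emph{(\roman*)}]
\item If $S$ is polar, then $\beta\to0$ as $\eps\to0$, uniformly in $T$.
\item For every $S$, if each $\langle v,F\rangle$ of unit variance is $L$-Lipschitz on $S$, then $\beta\le CL^2\,\thk(\eps)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\beta$ be the maximum of $\E(h(X)-a_h(X_\eps))^2$ over $h=\langle v,F\rangle$ of unit variance. This is a quadratic form on a finite-dimensional space, so (i) and (ii) follow from Lemma~\ref{lem:recover}. By \eqref{eq:var} and \eqref{eq:contract}, $TA\succeq(1-\alpha_T-\beta)\Sigma_F$.

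Next let $g=\langle v,\psi\rangle$. By \eqref{eq:psi}, Cauchy--Schwarz, and the bound $T\cE(g)\le\Var\,g$ from \eqref{eq:var},
\[ \E g^2=-\cE(g,\langle v,F\rangle)\le\sqrt{\E g^2/T}\,\sqrt{\langle v,Av\rangle}. \]
So $\Cov(\psi)\preceq A/T$, and therefore $\Gamma_{SM}\preceq(TA)^{-1}$.
\end{proof}

\begin{remark}
The upper bound in \cite[Theorem 2]{khr} multiplies the squared Poincar\'e constant by moments of the derivatives of $F$. Here the Poincar\'e constant is absent, and smoothness only determines how small $\eps$ must be. Part (ii) uses a covering number at a single scale, so it also applies to data that are only close to a low-dimensional set.
\end{remark}

\begin{example}[Appending zeros]
Take arbitrary data in the unit ball of $\R^k$ and append two zero coordinates. The support is now polar, so Theorems~\ref{thm:lsi}--\ref{thm:efficiency} apply. In particular, the bimodal and oscillating families of \cite{khr}, restricted to a bounded interval and rescaled, are estimated efficiently when the interval is viewed as a segment in $\R^3$. Appending $k+2$ zeros gives the dimension-free rate $\thk(\eps)\le\sqrt{3r}$ for $r\le1$, because $N(r)\le(3/r)^k$.
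\end{example}

\subsection{Statistical efficiency lower bounds from positive capacity}

One might hope that some other schedule handles thicker supports. We show that none does: \emph{once $S$ has positive capacity, every schedule is arbitrarily inefficient on some one-parameter family supported on $S$.}

\begin{theorem}[Inefficiency at positive capacity]\label{thm:converse}
Suppose $S$ is not polar. For every schedule $w$ and every $M<\infty$, there are a distribution $p$ on $S$ and a bounded statistic $F:S\to\R$ such that
\[ \liminf_{\eps\to0}\ \frac{\Gamma_{SM}}{\Gamma_{MLE}}\ge M . \]
\end{theorem}

Together with Theorem~\ref{thm:efficiency}, this gives a dichotomy with no intermediate case:
\[ \inf_w\ \sup_{p,F}\ \limsup_{\eps\to0}\ \frac{\Gamma_{SM}}{\Gamma_{MLE}}=\begin{cases}1&\text{if $S$ has zero capacity,}\\ \infty&\text{otherwise.}\end{cases} \]
The supremum is over one-parameter families on $S$. To prove Theorem~\ref{thm:converse}, it is enough to find two statistics that the loss weights very differently.

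\begin{lemma}\label{lem:mix}
Let $f,g$ be bounded with unit variance, let $\delta\in(0,1/2]$, and suppose $\cE(f)\le\delta^2\cE(g)/4$. Then the family with statistic $F=f+\delta g$ has $\Gamma_{SM}/\Gamma_{MLE}\ge1/(81\delta^2)$.
\end{lemma}
\begin{proof}
Cauchy--Schwarz gives $\cE(F,g)\ge\delta\cE(g)/2$, $\cE(F)\le\frac94\delta^2\cE(g)$, and $\Var\,F\ge\frac14$. By \eqref{eq:psi}, $\Var\,\psi\ge\cE(F,g)^2$. Substitute these bounds into $\Gamma_{SM}/\Gamma_{MLE}=\Var(\psi)\Var(F)/\cE(F)^2$.
\end{proof}

\paragraph{Proof sketch.} Compare the noise density near the origin with the Newtonian kernel. If it is more singular, the loss gives a rare atom far too much weight relative to its variance. If it is not, take a measure of finite energy on $S$. Under such a measure, the loss gives vanishing weight to rapidly alternating signs. In either case Lemma~\ref{lem:mix} applies. The full proof is in Appendix~\ref{app:converse}.

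\begin{example}[A rare mode on a hypersurface]
Let $\mu$ be uniform on the sphere of radius $1/2$. Let $p=\frac{1-\eta}2(\delta_{e_1}+\delta_{-e_1})+\eta\mu$ with $\eta$ small, and use Laplace noise with $T\ge8$. Constants here may depend on $d$.

Let $h$ be the indicator of the sphere. We have $T\bar\mu\le G*\mu\le C$ everywhere and $U_p\ge c$ on the ball of radius $2$. So $a_h\le C\eta$ on that ball. By \eqref{eq:var}, as $\eps\to0$,
\[ T\cE(h)\le2\,\E[h(X)a_h(X_\eps)]\le C\eta^2+o(1),\qquad\text{while }\Var\,h=\eta(1-\eta). \]
Now let $g=(1_{e_1}-1_{-e_1})/\sqrt{1-\eta}$. At each atom its own potential diverges and the others stay bounded, so $a_g(X_\eps)\to g(X)$ there. Hence $T\cE(g)\ge\frac12-2\eta-o(1)$. Lemma~\ref{lem:mix} now gives a family on which score matching loses a factor $c/\eta$.

If the sphere is replaced by its equator, Theorem~\ref{thm:efficiency} bounds the loss on every family by $2+o(1)$, for every $\eta$.
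\end{example}

\section{Related work}

The comparison between score matching and maximum likelihood through functional inequalities is due to \cite{khr}. Qin and Risteski \cite{qin} extended it to other Markov processes, and proved polynomial efficiency bounds for a tempered loss on mixtures of Gaussians with a shared covariance. Nagai and Yano \cite{nagai} give conditions under which unperturbed score matching is efficient for a given model.

When the noise level is revealed, the integral of the Fisher divergence over all levels is the KL divergence \cite{lyu,songdurkan}. Chewi, Kalavasis, Mehrotra and Montasser \cite{chewi} used a pointwise form of this fact to prove that the diffusion loss is asymptotically efficient; see also \cite{schwienhorst}. Kumar, Nagaraj and Sarkar \cite{kumar} obtained nearly dimension-free finite-sample bounds for noise-conditional scores, under Lipschitz and hypercontractivity assumptions. Xun and Price \cite{xun} showed that a sampler making polynomially many queries to estimates of Gaussian-smoothed scores needs $\tilde\Omega(\sqrt d)$ distinct levels. All of these results concern scores indexed by the noise level.

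Models without that index have been studied empirically \cite{li,sun} and through their optimization dynamics \cite{zhou}. Kadkhodaie, Pooladian, Chewi and Simoncelli \cite{kadkhodaie} explain the success of blind denoisers by showing that the level can be inferred from the noisy point when the intrinsic dimension is much smaller than $d$. Our argument never estimates the level. It applies to a curve in $\R^3$, where the posterior on the level remains diffuse.

The closest work in its tools is that of Christensen, Kallsen, Strauch and Trottner \cite{christensen}. They build time-homogeneous generative diffusions by reversing a killed process, train them by score matching, and use polarity of the support to reduce termination to a hitting rule. The use of polarity in generative modeling is theirs, and Appendix~\ref{app:sampler} rests on the same classical time reversal \cite{nagasawa}. Poisson flow models \cite{xu} earlier used the Newtonian potential of data placed in a hyperplane, and first hitting diffusions appear in \cite{ye}. The chain rule computation in Proposition~\ref{prop:identity} is the one behind Hardy--Stein identities for ratios of harmonic functions \cite{bogdan}. To our knowledge, the equivalence with maximum likelihood, the finite-sample and efficiency bounds, and the necessity of zero capacity are new.

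\section{Conclusion}

We characterized when a score model gains statistically from being told the noise level. On polar sets it gains nothing, because one score function already matches maximum likelihood. On every other compact set, one score function can be arbitrarily worse. Two questions remain open: whether the stopped Langevin dynamics can be discretized in polynomially many steps without further assumptions on the learned field, and how many noise draws per sample are needed to retain the guarantees of the averaged loss.

\begin{thebibliography}{99}
\bibitem{bogdan} K. Bogdan, B. Dyda and T. Luks. On Hardy spaces of local and nonlocal operators. \emph{Hiroshima Math. J.}, 44, 2014.
\bibitem{chewi} S. Chewi, A. Kalavasis, A. Mehrotra and O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.
\bibitem{christensen} S. Christensen, J. Kallsen, C. Strauch and L. Trottner. Beyond fixed horizons: a theoretical framework for adaptive denoising diffusions. Preprint, 2025.
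\bibitem{dlm} P. Del Moral, M. Ledoux and L. Miclo. On contraction properties of Markov kernels. \emph{Probab. Theory Related Fields}, 126, 2003.
\bibitem{hyvarinen} A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{JMLR}, 6, 2005.
\bibitem{kadkhodaie} Z. Kadkhodaie, A.-A. Pooladian, S. Chewi and E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. Preprint, 2026.
\bibitem{khr} F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. arXiv:2210.00726, 2022.
\bibitem{kumar} S. Kumar, D. Nagaraj and P. Sarkar. Dimension-free score matching and time bootstrapping for diffusion models. arXiv:2502.10354, 2025.
\bibitem{li} Z. Li, Y. Chen and F. T. Sommer. Learning energy-based models in high-dimensional spaces with multiscale denoising-score matching. \emph{Entropy}, 25, 2023.
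\bibitem{schwienhorst} B. L\"utke Schwienhorst, N. Klein and J. Lederer. Diffusion-based denoising beats vanilla score matching in parameter estimation: a theoretical explanation. arXiv:2605.22950, 2026.
\bibitem{lyu} S. Lyu. Interpretation and generalization of score matching. \emph{UAI}, 2009.
\bibitem{mattila} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{nagai} M. Nagai and K. Yano. The geometry of Stein's method of moments: a canonical decomposition via score matching. arXiv:2603.12843, 2026.
\bibitem{nagasawa} M. Nagasawa. Time reversions of Markov processes. \emph{Nagoya Math. J.}, 24, 1964.
\bibitem{qin} Y. Qin and A. Risteski. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. \emph{COLT}, 2024.
\bibitem{songdurkan} Y. Song, C. Durkan, I. Murray and S. Ermon. Maximum likelihood training of score-based diffusion models. \emph{NeurIPS}, 2021.
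\bibitem{songermon} Y. Song and S. Ermon. Generative modeling by estimating gradients of the data distribution. \emph{NeurIPS}, 2019.
\bibitem{sun} Q. Sun, Z. Jiang, H. Zhao and K. He. Is noise conditioning necessary for denoising generative models? \emph{ICML}, 2025.
\bibitem{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{vincent} P. Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Computation}, 23, 2011.
\bibitem{xu} Y. Xu, Z. Liu, M. Tegmark and T. Jaakkola. Poisson flow generative models. \emph{NeurIPS}, 2022.
\bibitem{xun} Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\bibitem{ye} M. Ye, L. Wu and Q. Liu. First hitting diffusion models for generating manifold, graph and categorical data. \emph{NeurIPS}, 2022.
\bibitem{zhang} T. Zhang. From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34, 2006.
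\bibitem{zhou} X. Zhou, J. Zhang and S. J. Wright. An optimization framework for denoising generation. arXiv:2611.22202, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:sampler}}\label{app:sampler}

Write $\nu=\bar\pi$, $s_\pi=\nabla\log\nu$ and $t_0=\sigma^2/(nd)$, and let $X\sim\pi$. We use only two properties of the cutoff:
\begin{equation}\label{eq:epscond}
\eps\le t_0,\qquad\Pr\big[\log\nu(X_\eps)\le100\Lambda\big]\le1/n .
\end{equation}
If $S$ is polar, Lemma~\ref{lem:blowup}(i) gives these for all small $\eps$, uniformly in $\pi$. In general, Lemma~\ref{lem:blowup}(ii) and Markov's inequality bound the probability by $n^2(nd/\sigma)^{400d}(C\thk(\eps))^{d-2}$. Since $d\le3(d-2)$ and $\eps\le\thk(\eps)^2$, both properties hold when $\thk(\eps)\le(\sigma/nd)^C$ for a large enough $C$.

The idea is that the diffusion with drift $s_\pi$ is the time reversal of a Brownian path started at the data. Along it, the budget spent is comparable to the increase in $\log\nu$. This increase is at most $2\Lambda$ until the path has almost returned to its starting point, and is much larger at the end. So the budget runs out near the starting point.

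\paragraph{Time reversal.} Let $W$ be a Brownian motion with $W_0=X_\eps$, and let $\zeta$ be an independent exponential time with mean $T$. Set $Y_t=W_{\zeta-t}$ for $0\le t\le\zeta$. Then $Y_0\sim\nu$, and for every $\varphi\ge0$,
\begin{equation}\label{eq:occupation}
\E\int_0^\zeta\varphi(Y_t)\,dt=T\int\varphi\,\nu .
\end{equation}
Let $\Psi$ be a bounded functional of paths on $[0,t]$. We integrate over $\zeta-t$, and then use the reversibility of Brownian motion under Lebesgue measure:
\[ \E[\Psi(Y);\,\zeta>t]=e^{-t/T}\int\nu(x)\,\E_x\Psi(B_{t-\cdot})\,dx=\int\nu(y)\,\E_y\Big[\Psi(B)\,e^{-t/T}\frac{\nu(B_t)}{\nu(y)}\Big]dy . \]
Put $K=\pi_\eps/(T\nu)\ge0$. By \eqref{eq:resolvent}, $\Delta\nu/(2\nu)=1/T-K$. It\^o's formula then gives
\[ e^{-t/T}\frac{\nu(B_t)}{\nu(B_0)}=\exp\Big(\int_0^t\langle s_\pi(B_u),dB_u\rangle-\frac12\int_0^t|s_\pi(B_u)|^2du-\int_0^tK(B_u)\,du\Big). \]
The field $s_\pi$ is smooth with linear growth, so Girsanov's theorem applies. It shows that $Y$ is the diffusion $dY_t=s_\pi(Y_t)\,dt+dB_t$, started from $\nu$ and killed when $\int_0^tK(Y_u)\,du$ reaches an independent standard exponential variable. We realize both descriptions on one probability space.

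Let $V_t=\int_0^t|s_\pi(Y_u)|^2du$ and $M_t=\int_0^t\langle s_\pi(Y_u),dB_u\rangle$. For $t\le\zeta$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\log\nu(Y_t)-\log\nu(Y_0)=M_t+\frac{V_t}2+\frac tT-\int_0^tK(Y_u)\,du .
\end{equation}

\paragraph{Changing the drift.} Let $Y'$ agree with $Y$ up to time $\zeta$ and continue with drift $s$ afterwards. Let $\tau$ be the stopping time of Definition~\ref{def:sampler}, computed from $s$ along $Y'$. Note that $\tau\le50\Lambda T$. Let $P'$ be the law of $Y'_\tau$, and let $Q'$ be the output law of the sampler when it is started from $\nu$ rather than $\kappa$. Girsanov's theorem, data processing and \eqref{eq:occupation} give
\begin{equation}\label{eq:girsanov}
\KL(P',Q')\le\frac12\,\E\int_0^\zeta|s-s_\pi|^2(Y_t)\,dt=TJ(\pi,s).
\end{equation}
By \eqref{eq:tv}, $\TV(Q',Q_s)\le\TV(\nu,\kappa)\le1/n$. It remains to compare $P'$ with $\pi$.

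\paragraph{The budget runs out near the data.} Consider the following events.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $|M_t|\le V_t/4+2\log n$ for all $t\le\zeta$. This fails with probability at most $2/n$, by the maximal inequality for $\exp(\pm M_t/2-V_t/8)$.
\item $t_0<\zeta\le T\log n$ and $\int_0^\zeta K(Y_u)\,du\le\log n$. This fails with probability at most $3/n$.
\item $e^{-t/T}\nu(W_t)\le n\,t_0^{-d/2}$ for all $t\ge t_0$. By \eqref{eq:resolvent}, the left side is a nonnegative supermartingale. Its mean at $t_0$ is at most $t_0^{-d/2}$, because this bounds the density of $W_{t_0}$. So the event fails with probability at most $1/n$.
\item $\log\nu(Y_0)\ge-\Lambda$. Since $\E|Y_0|^2\le3dn^2$, we have $|Y_0|\le2dn^2$ except with probability $1/n$. The ball of this radius has volume at most $(4dn^2)^d\le e^\Lambda/n$. So the event fails with probability at most $2/n$.
\item $\log\nu(Y_\zeta)>100\Lambda$. Since $Y_\zeta=X_\eps$, this fails with probability at most $1/n$, by \eqref{eq:epscond}.
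\item $\int_0^\zeta|s-s_\pi|^2(Y_t)\,dt\le\Lambda$. This fails with probability at most $2TJ(\pi,s)$, by \eqref{eq:occupation} and Markov's inequality.
\end{enumerate}
Assume that all six events hold. Since $\log n\le\Lambda$, events (a) and (b) and equation \eqref{eq:ito} give
\[ \tfrac14V_t-3\Lambda\le\log\nu(Y_t)-\log\nu(Y_0)\le\tfrac34V_t+3\Lambda\qquad(t\le\zeta). \]
By (b) and (c), $\log\nu(Y_t)\le2\log n+\frac d2\log(1/t_0)\le\Lambda$ for all $t\in[0,\zeta-t_0]$. Combined with (d), this gives $V_{\zeta-t_0}\le20\Lambda$. By (f) and (b), the budget spent by time $\zeta-t_0$ is at most $40\Lambda+2\Lambda+\Lambda<50\Lambda$.

On the other hand, (e) and $\log\nu(Y_0)\le\Lambda$ give $V_\zeta\ge128\Lambda$. By (f), the budget spent by time $\zeta$ is at least $V_\zeta/2-\Lambda>50\Lambda$. Therefore $\zeta-t_0<\tau<\zeta$, and $Y'_\tau=W_t$ for some $t<t_0$.

\paragraph{Putting the bounds together.} The function $\Hel^2$ is jointly convex, and
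\[ \Hel^2\big(N(x,\sigma^2I),N(x',\sigma^2I)\big)\le\min\{1,\,|x-x'|^2/(8\sigma^2)\}. \]
Doob's inequality gives $\E\sup_{t\le t_0}|W_t-X|^2\le4d(\eps+t_0)\le8\sigma^2/n$. Hence
\[ \Hel^2(\pi*\gamma_{\sigma^2},\,P'*\gamma_{\sigma^2})\le\frac9n+2TJ(\pi,s)+\frac1n . \]
The lemma follows from this bound, \eqref{eq:girsanov}, the bound on $\TV(Q',Q_s)$, and the triangle inequality for $\Hel$. \qed

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

In this appendix, constants may depend on $d$, $S$ and $w$, but not on $\eps\in(0,1]$. By Lemma~\ref{lem:mix}, it suffices to find $p$ and bounded $f,g$ of unit variance for which $\liminf_{\eps\to0}\cE(g)/\cE(f)$ is as large as we wish.

Let $\kappa^0=\int\gamma_t\,w(dt)$, so that $\kappa=\gamma_\eps*\kappa^0$. As $\eps\to0$, we have $\kappa\to\kappa^0$ in $L^1$ and pointwise away from the origin. Since $\kappa$ is a radially decreasing probability density, $\kappa(\rho)\le C\rho^{-d}$, and the same holds for $\kappa^0$. On each bounded set, $\kappa$ has a positive lower bound that does not depend on $\eps$.

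\subsection{Three estimates}

Differentiating $a_h=\overline{hp}/\bar p$ gives
\[ \nabla a_h(y)=\E\big[(h(X)-a_h(y))\,\nabla\log\kappa(y-X)\mid Y=y\big]. \]
By Jensen's inequality,
\begin{equation}\label{eq:pointwise}
\bar p(y)|\nabla a_h(y)|^2\le\int(h(x)-a_h(y))^2\,|\nabla\log\kappa(y-x)|^2\,\kappa(y-x)\,p(dx).
\end{equation}
Jensen's inequality over the hidden variance, followed by Markov's inequality, gives
\begin{equation}\label{eq:tail}
\int_{|z|>\rho}\kappa\,|\nabla\log\kappa|^2\le\sup_{t>0}\int_{|z|>\rho}\frac{|z|^2}{t^2}\gamma_t(z)\,dz\le\frac{d(d+2)}{\rho^2}.
\end{equation}
Finally, $\log\kappa(\rho)$ is a decreasing convex function of $\rho^2$, because it is the logarithm of a Laplace transform. Comparing its slope with a chord, for $|z|=\rho\le1$,
\[ |\nabla\log\kappa(z)|\le\frac8{3\rho}\log\frac{\kappa(\rho/2)}{\kappa(\rho)}\le\frac{C\log(2/\rho)}\rho . \]
Since $d\ge3$, it follows that
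\begin{equation}\label{eq:near}
\int_{|z|\le1}|\nabla\log\kappa(z)|^2\,dz\le C .
\end{equation}

\subsection{Noise more singular than the Newtonian kernel}

Suppose first that $\rho^{d-2}\kappa^0(\rho)$ is unbounded as $\rho\to0$. Finite sets are polar, so $S$ contains three points $x_0,x_1,x_2$. Let their pairwise distances be at least $2b$, where $0<b\le1$. For $\eta\le1/2$, define
\[ p=\eta\,\delta_{x_0}+\tfrac{1-\eta}2(\delta_{x_1}+\delta_{x_2}),\qquad f=\frac{1_{x_1}-1_{x_2}}{\sqrt{1-\eta}},\qquad g=\frac{1_{x_0}}{\sqrt{\eta(1-\eta)}} . \]
The constants below do not depend on $\eta$. Let $m_i$ be the mass of $x_i$, and let $\nu_i=\bar p-m_i\kappa(\cdot-x_i)$ be the contribution of the other two atoms. On the ball $B(x_i,b)$ we have $c_1\le\nu_i\le C_1$ for some positive constants $c_1,C_1$.

We first show that $\cE(f)\le C$. Consider the term $x=x_i$ in \eqref{eq:pointwise}. Outside $B(x_i,b)$, its integral is bounded by \eqref{eq:tail}. Inside, $|f(x_i)-a_f|\le C\nu_i/\bar p$, and
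\[ m_i\kappa(\cdot-x_i)\,(\nu_i/\bar p)^2\le\nu_i\le C_1 . \]
So the integral inside is bounded by \eqref{eq:near}.

Next we bound $\cE(g)$ from below. Choose $\rho<b$ with $\rho^{d-2}\kappa^0(\rho)$ large, and set $\eta=2C_1/\kappa^0(\rho)$, which is then small. For all small $\eps$ we have $\kappa(\rho)\ge\kappa^0(\rho)/2$. Let $a=\eta\,\kappa(\cdot-x_0)/\bar p$ be the posterior probability of $x_0$. At distance $\rho$ from $x_0$ it is at least $1/2$. At distance $b$ it is at most $\eta\kappa(b)/c_1\le1/4$. Along each ray from $x_0$, Cauchy--Schwarz gives
\[ \frac1{16}\le\int_\rho^b|\nabla a|^2u^{d-1}du\cdot\int_\rho^\infty u^{1-d}du . \]
Integrating over directions and using $\bar p\ge c_1$ on $B(x_0,b)$,
\[ \cE(g)\ge c\,\rho^{d-2}/\eta\ge c'\rho^{d-2}\kappa^0(\rho). \]
The right side can be made arbitrarily large, which settles this case.

\subsection{Noise no more singular than the Newtonian kernel}

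Suppose now that $\kappa^0(\rho)\le C\rho^{2-d}$ for all $\rho\le1$. For $t\le1$, this gives $w([t,2t])\le Ct^{d/2}\kappa^0(\sqrt t)\le Ct$. Summing over dyadic intervals, $w((0,t])\le Ct$ for all $t>0$. Hence the Fourier transforms satisfy
\[ 0<\widehat\kappa(\omega)\le\widehat{\kappa^0}(\omega)=\int e^{-t|\omega|^2/2}\,w(dt)\le C|\omega|^{-2}. \]

Since $S$ is not polar, it carries a probability measure $p$ of finite energy. Such a measure has no atoms. So there are functions $h_1,h_2,\ldots:S\to\{\pm1\}$ that are independent uniform signs under $p$. Write $a_j=a_{h_j}$. We will prove that
\begin{equation}\label{eq:goal}
\liminf_{\eps\to0}\cE(h_1)>0\qquad\text{and}\qquad\lim_{j\to\infty}\limsup_{\eps\to0}\cE(h_j)=0 .
\end{equation}
The theorem then follows by taking $g=h_1$ and $f=h_j$ for a large $j$.

Let $\nu^0=p*\kappa^0$ and $a_j^0=((h_jp)*\kappa^0)/\nu^0$. Let $B_R$ be the ball of radius $R>1$ about the origin, on which $\bar p\ge c_R>0$. As $\eps\to0$, we have $a_j\to a_j^0$ in measure on $B_R$. All of these functions are bounded by $1$.

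Suppose that $\cE(h_1)\to0$ along a sequence $\eps\to0$. Then $\nabla a_1\to0$ in $L^2(B_R)$ for every $R$, so $a_1^0$ is constant. Since $\widehat{\kappa^0}>0$, this forces $h_1$ to be constant, a contradiction. This proves the first part of \eqref{eq:goal}.

For the second part, Plancherel's theorem and $\widehat G(\omega)=2|\omega|^{-2}$ give, for every bounded $h$,
\begin{equation}\label{eq:energy}
\int|\nabla\overline{hp}|^2\le C\int\frac{|\widehat{hp}(\omega)|^2}{|\omega|^2}\,d\omega=C'\iint G(x-x')\,h(x)h(x')\,p(dx)p(dx').
\end{equation}
The functions $h_j(x)h_j(x')$ are uniformly bounded and orthonormal in $L^2(p\otimes p)$, and $G(x-x')$ is in $L^1(p\otimes p)$. So for $h=h_j$ the right side of \eqref{eq:energy} tends to zero as $j\to\infty$.

The same bound with $h=1$ and $\kappa^0$ in place of $\kappa$ shows that $\nabla\nu^0\in L^2$. Hence $\nabla\bar p=\gamma_\eps*\nabla\nu^0$ converges to $\nabla\nu^0$ in $L^2$ as $\eps\to0$. Inside $B_R$ we use $\bar p\,\nabla a_j=\nabla\overline{h_jp}-a_j\nabla\bar p$, and outside we use \eqref{eq:pointwise} and \eqref{eq:tail}. This gives
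\[ \limsup_{\eps\to0}\cE(h_j)\le\frac2{c_R}\sup_\eps\int|\nabla\overline{h_jp}|^2+\frac2{c_R}\int_{B_R}(a_j^0)^2|\nabla\nu^0|^2+\frac{4d(d+2)}{(R-1)^2}. \]
We have just seen that the first term tends to zero as $j\to\infty$. For almost every $y$, the function $\kappa^0(y-\cdot)$ is in $L^1(p)$, so $a_j^0(y)\to0$. The second term therefore tends to zero by dominated convergence. Letting $R\to\infty$ proves \eqref{eq:goal}. \qed

\end{document}
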